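\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=25mm]{geometry}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Mc}{M^{\mathrm c}}
\DeclareMathOperator{\rank}{rank}
\title{Universal features for strict bisection of finite samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A balanced cut tree halves every class of a finite sample at each node.
For $k$ classes in general position, $k$ features are enough to make
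such a cut. We ask how many continuous features are needed if they are
fixed in advance and must serve every sample of distinct points.
On a compact space of dimension $d$, we show that $k+2d$ features
suffice, and that for some spaces no smaller number does. In the plane
the least number is exactly $k+1$. Placing every sample in general
position would require a number of order $kd$. The upper bounds rest on
a strict ham-sandwich theorem with a rank condition of Hall type.
This condition characterizes the feature maps that always admit a
strict cut close to the median of each class. For such cuts on $\R^d$,
the least number of features is asymptotic to $k+2d$ as $k\to\infty$,
uniformly in $d$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Strict bisection and fixed features}

Let $X_1,\ldots,X_k$ be disjoint finite sets of even size in a space
$\Omega$, and let $\phi:\Omega\to\R^M$ be a continuous map. We think of
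the sets as classes and of the coordinates of $\phi$ as features.
A cut $g=b+a\T\phi$ is a \emph{strict bisector} if it is positive on one
half of each class and negative on the other half.
Musin~\cite{Musin} builds classification trees from such cuts and fits
a small network in each leaf. When the features are shared by all
nodes, a query computes them once and then uses $M$ multiplications at
each level.

The classical existence result is the following
\cite[Section~3.1]{Matousek}.

\begin{theorem}[Discrete ham-sandwich theorem]\label{thm:classical}
Let $k$ disjoint finite sets of even size lie in $\R^k$, and suppose that
no hyperplane contains more than $k$ of their points. Then some
hyperplane has exactly half of every set on each open side.
\end{theorem}

Without general position a bisecting hyperplane may have to pass through
sample points, and then it does not divide the sample into two balanced
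parts. Bisectors that contain sample points are studied
in~\cite{EltonHill}.

Two ways of obtaining a strict cut are given in~\cite{Musin}.
Theorem~2.3 of that paper fixes the features and imposes general position
on the sample. Theorem~2.4 accepts every sample of distinct points and
chooses $k$ neural features after seeing it. The paper also shows that a
fixed family can fail: no circle or line strictly bisects three
consecutive pairs on a circle. This leaves a natural question.
\emph{How many features are needed if they are chosen first, and the
sample is then arbitrary?} We call such features universal.

\subsection{General position and regular maps}

One answer is to choose $\phi$ so that the images of any $k+1$ distinct
points are affinely independent. A generic projection to $\R^k$ then
puts any given sample in the situation of Theorem~\ref{thm:classical}.
These are the regular maps of Borsuk~\cite{Borsuk}. The constructions of
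Buczy\'nski, Januszkiewicz, Jelisiejew and Micha{\l}ek~\cite{BJJM} give
such maps with $(d+1)k-1$ features on $\R^d$ and with $2k$ features on
the plane. The product $kd$ cannot be avoided on this route: by a
theorem of Boltyanskii, Ryshkov and Shashkin~\cite{BRS}, at least
$(d+1)\lfloor(k+1)/2\rfloor-1$ features are needed.

Strict bisection turns out to require much less than regularity.
We prove that a strict bisector exists unless, for some $j$, an affine
subspace of dimension $j-1$ contains the images of two points from each
of $j$ classes. Excluding this coincidence costs a number of features
that is additive in $k$ and $d$.

\subsection{The number of features}

Write $M_k(\Omega)$ for the least number of universal features for $k$
classes. We also consider cuts that pass nearly midway between the two
middle values of each class, that is, close to its usual sample median.
The corresponding number is $\Mc_k(\Omega)\ge M_k(\Omega)$; see
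Definition~\ref{def:universal}. Table~\ref{tab:exact} lists the cases in
which we determine both numbers exactly.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Space & Value of $M_k$ and of $\Mc_k$ & Theorems\\
\midrule
Compact metric of dimension $d\ge1$, worst case & $k+2d$
 & \ref{thm:generic}, \ref{thm:local}\\
$\R^2$ & $k+1$ & \ref{thm:local}, \ref{thm:euclidean}\\
$\R^d$, when $d=1$ or $k\le2$ & $k+d-1$
 & \ref{thm:local}, \ref{thm:euclidean}\\
\bottomrule
\end{tabular}
\caption{The least number of fixed features that strictly bisect every
sample with at most $k$ classes.}
\label{tab:exact}
\end{table}

For $k=1$ a map is universal exactly when it is injective. The first
line is then the Menger--N\"obeling embedding theorem together with
van Kampen's proof that $2d+1$ is optimal. Each further class costs
exactly one further feature. The number $k+2d$ is also the exact
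threshold at which almost every polynomial map of high degree on $\R^d$
becomes universal.

Specially chosen features on $\R^d$ can save part of the term $2d$.
For cuts near the medians we determine the order of this saving, up to an
additive constant, whenever $k$ is an odd prime:
\begin{equation}\label{eq:summary}
 \left\lfloor\frac dk\right\rfloor
 \le k+2d-1-\Mc_k(\R^d)
 \le6\left\lceil\frac{2d}{k-1}\right\rceil
 \qquad(d\ge1).
\end{equation}
It follows that $\Mc_k(\R^d)/(k+2d)\to1$ as $k\to\infty$ through all
integers, uniformly in $d$. For arbitrary strict cuts we prove
\begin{equation}\label{eq:summary-strict}
 \max\left\{k+d-1,\ \Bigl(2-\frac8{k+5}\Bigr)(d-1)\right\}
 \le M_k(\R^d)\le k+2d-1-\left\lfloor\frac dk\right\rfloor.
\end{equation}
Thus neither coefficient in $k+2d$ can be reduced, even for Euclidean
spaces. We do not determine the exact value of $M_k(\R^d)$ in general
when $k,d\ge3$.

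\subsection{Methods and scope of the paper}

Section~\ref{sec:features} contains the proofs. We first establish the
rank condition and its converse. The bound $k+2d$ then follows from a
standard general-position count, of the kind used for maps of compacta
in~\cite{HW,BBV}. The smaller Euclidean bounds adapt the idea
of~\cite{BJJM} of restricting a polynomial map to a small ball and
counting limits of finite sets.

The lower bounds use characteristic classes. One applies van Kampen's
obstruction to a moving affine subspace; obstructions of this
parametrized kind appear in work of \v Zivaljevi\'c~\cite{Zivaljevic}.
The others use the cyclic action on configuration spaces, as in the
coincidence theorem of Cohen and Lusk~\cite{CohenLusk}. The device of
forcing selected Fourier coefficients to vanish is taken from work on
mass partitions and Tverberg partitions~\cite{Simon,LeinerSimon}.
Section~\ref{sec:examples} gives examples and states the remaining
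questions.

\section{Universal feature maps}\label{sec:features}

\subsection{Samples, ranks and centred cuts}

Let $\Omega$ be a metric space. A \emph{sample} is a finite family of
pairwise disjoint finite subsets of $\Omega$, called classes, each of
positive even size. Repeated points are excluded because they can
prevent bisection by any function. For a continuous map
$\phi:\Omega\to\R^M$ put
\[
 \widehat x=(1,\phi(x))\in\R^{M+1},\qquad
 \rank Z=\dim\operatorname{span}\{\widehat x:x\in Z\}.
\]
Thus $\rank Z\le j$ means that $\phi(Z)$ lies in an affine subspace of
dimension at most $j-1$. A cut is a linear function of $\widehat x$.

Given a cut $g$, let $g_i^-\le g_i^+$ be its two middle values on the
class $X_i$. The cut is a strict bisector precisely when
$g_i^-<0<g_i^+$ for every $i$.

\begin{definition}\label{def:universal}
A strict bisector is \emph{$\varepsilon$-centred} if
\[
 |g_i^++g_i^-|\le\varepsilon\,(g_i^+-g_i^-)\qquad\text{for every }i.
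\]
The map $\phi$ is \emph{$k$-universal} if every sample with at most $k$
classes has a strict bisector. It is \emph{centrally $k$-universal} if
every such sample has an $\varepsilon$-centred strict bisector for every
$\varepsilon>0$. The least $M$ for which these maps exist are denoted by
$M_k(\Omega)$ and $\Mc_k(\Omega)$, respectively.
\end{definition}

A universal map can be used again in both children of a node. Hence every
sample with at most $k$ classes, whose sizes are divisible by $2^H$, has a
complete strictly balanced tree of depth $H$ in the sense
of~\cite{Musin}, with the same features at all nodes. Appending features
preserves universality, so a lower bound need only exclude the largest
value of $M$ below it.

We use the usual facts about semialgebraic dimension
\cite[Section~2.8]{BCR}. Projection does not increase dimension. The
dimension of a set is at most that of its image plus the largest
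dimension of a fibre. For nonempty $S$ one has
$\dim(\overline S\setminus S)<\dim S$.

\subsection{A rank condition for strict bisection}

The hypothesis of the next theorem has the form of Rado's condition for
independent transversals~\cite{Rado}, with a surplus of one.

\begin{theorem}[Strict bisection without general position]\label{thm:hall}
Let $X_1,\ldots,X_k$ be a sample. Suppose that, for each $1\le j\le k$,
every set consisting of two points from each of $j$ classes has rank at
least $j+1$. Then the sample has an $\varepsilon$-centred strict bisector
for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
The case $j=k$ gives $M\ge k$. There are finitely many rank conditions,
and each is preserved by a generic linear map $\R^M\to\R^k$. We may
therefore assume $M=k$, and also $\varepsilon<1$.

For $a\in S^{k-1}$ write the two middle values of $a\T\phi$ on $X_i$ as
$m_i(a)\pm\delta_i(a)$, where $\delta_i(a)\ge0$. These functions are
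continuous and semialgebraic, $m_i$ is odd, and $\delta_i$ is even.
For any $c=(c_1,\ldots,c_k)\in(\R^k)^k$, the functions
$m_i(a)+\delta_i(a)c_i\T a$ are odd. The Borsuk--Ulam theorem, applied to
their $k-1$ successive differences, gives $a\in S^{k-1}$ and $t\in\R$ with
\begin{equation}\label{eq:perturbed}
 m_i(a)+\delta_i(a)\,c_i\T a=t,\qquad1\le i\le k.
\end{equation}

We show that, for almost every $c$, all solutions have $\delta_i(a)>0$
for every $i$. Fix a nonempty set $J$ of $j$ indices. Consider the pairs
$(a,c)$ that satisfy~\eqref{eq:perturbed} for some $t$, with
$\delta_i(a)=0$ exactly for $i\in J$. The function $a\T\phi$ equals $t$
at two points of each class indexed by $J$. The images of these points
span an affine subspace of dimension at least $j$, and $a$ is orthogonal
to it. Hence $a$ belongs to a finite union of spheres of dimension at
most $k-j-1$. This union is empty if $j=k$.

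The vector $a$ determines $t$, since $t=m_i(a)$ for $i\in J$. For every
$i\notin J$, equation~\eqref{eq:perturbed} is then a nontrivial affine
condition on $c_i$. The pairs under consideration thus form a
semialgebraic set of dimension at most
\[
 (k-j-1)+k^2-(k-j)=k^2-1.
\]
Its projection to the $c$-space has measure zero.

Choose $c$ outside these projections, with $\|c_i\|<\varepsilon$ for all
$i$, and take a solution of~\eqref{eq:perturbed}. The cut
$g=a\T\phi-t$ has $g_i^\pm=\delta_i(a)(\pm1-c_i\T a)$. It is strict and
$\varepsilon$-centred.
\end{proof}

Under the assumptions of~\cite[Theorem~2.3]{Musin}, any $2j$ sample points
have rank $\min\{2j,M+1\}\ge j+1$. That theorem is therefore a special
case. To cover all samples at once we impose the condition
\begin{equation}\tag{$R_k$}\label{eq:R}
 \rank Z\ge j+1\qquad
 \text{whenever }Z\subset\Omega,\ |Z|=2j,\ 1\le j\le k.
\end{equation}
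For centred cuts nothing weaker will do.

\begin{theorem}[Characterization of centrally universal maps]
\label{thm:criterion}
The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The map $\phi$ satisfies~\eqref{eq:R}.
\item The map $\phi$ is centrally $k$-universal.
\item Every sample of at most $k$ two-point classes has a
$1/(2k)$-centred strict bisector.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hall} shows that (a) implies (b), and (b) contains (c).
Suppose that (a) fails, and take a violating set $Z$ with $j$ as small
as possible. A nonempty subset of rank $r<j$ has fewer than $2r$ points.
Thus $\rank Z=j$, and $|Z'|\le2\rank Z'$ for every $Z'\subset Z$.
By Horn's theorem~\cite{Horn}, a finite family of vectors satisfying the
last inequality can be partitioned into two independent families.
The vectors $\widehat x$, $x\in Z$, therefore form two bases
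$v_1,\ldots,v_j$ and $w_1,\ldots,w_j$ of their span.

Normalize the determinant on this span by $\det(v_1,\ldots,v_j)=1$. Then
\begin{equation}\label{eq:average}
 \frac1{j!}\sum_{\pi\in S_j}
 \det(v_1+w_{\pi(1)},\ldots,v_j+w_{\pi(j)})=2.
\end{equation}
Indeed, expand by multilinearity. The term containing no $w$ contributes
$1$. Terms with a $w$ in two given positions cancel when $\pi$ is composed
with the transposition of those positions. The terms with exactly one $w$
contribute $1/j$ times the sum of all coordinates of all the $w_l$ in
the basis $(v_i)$. The coordinates of each $w_l$ sum to $1$, because
all the vectors have first entry $1$. This proves~\eqref{eq:average}.

For a division of $Z$ into pairs, write the vectors of the $i$th pair as
$m_i\pm\delta_i$. Choose a division that maximizes
$|\det(m_1,\ldots,m_j)|$. The maximum is positive by~\eqref{eq:average},
so we can write $\delta_i=\sum_lA_{il}m_l$. Comparing first entries gives
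$\sum_lA_{il}=0$. For $i\ne l$, the two other ways to pair the four points
of pairs $i$ and $l$ have midpoints
\[
 \tfrac12(m_i+m_l)\pm\tfrac12(\delta_i+\sigma\delta_l),
 \qquad\sigma\in\{-1,1\}.
\]
They multiply the absolute determinant by
$\frac12|(A_{ii}-A_{il})+\sigma(A_{li}-A_{ll})|$. Both factors are at most
$1$, whence $|A_{ii}-A_{il}|\le2$. Since the row sum is zero,
\[
 \sum_lA_{il}^2\le\sum_l(A_{il}-A_{ii})^2\le4(j-1).
\]
By Cauchy--Schwarz, $\sum_l|A_{il}|<2j$.

Suppose that a $1/(2k)$-centred strict bisector $g$ of these pairs exists,
and regard it as a linear function on $\R^{M+1}$. Then
$D=\max_l|g(\delta_l)|$ is positive, and $|g(m_l)|\le D/(2k)$ for all $l$.
It follows that $|g(\delta_i)|<2j\cdot D/(2k)\le D$ for every $i$,
a contradiction. Thus (c) fails.
\end{proof}

\subsection{Generic features}

A set of $2j$ points has rank at most $j$ when the $M\times(2j-1)$
matrix of differences $\phi(x_l)-\phi(x_1)$ has rank at most $j-1$.
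For $M\ge j$, these matrices form an algebraic set of codimension
\begin{equation}\label{eq:codimension}
 j(M-j+1).
\end{equation}
The points themselves have $2jd$ degrees of freedom. Both quantities
contain the factor $j$, which is why the resulting bound is additive.

\begin{theorem}[Sufficiency of $k+2d$ features]\label{thm:generic}
Let $M\ge k+2d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\Omega\subset\R^n$ is semialgebraic of dimension at most $d$
and $s\ge2k-1$, then almost every polynomial map $\R^n\to\R^M$ of degree
at most $s$ is centrally $k$-universal on $\Omega$.
\item If $\Omega$ is a compact metric space of covering dimension at most
$d$, then the centrally $k$-universal maps form a dense $G_\delta$ subset
of $C(\Omega,\R^M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We verify~\eqref{eq:R}. Polynomials of degree at most $s$ take arbitrary
values at $2j\le2k$ distinct points. For fixed points, the maps that
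violate the condition thus have codimension~\eqref{eq:codimension}, which
is at least $j(2d+1)$. Allowing the points to vary in $\Omega$ lowers the
codimension by at most $2jd$. This proves (a).

For (b), let $\mathcal U_\eta$ be the set of maps that
satisfy~\eqref{eq:R} for sets with all mutual distances at least $\eta$.
It is open by compactness. Given $\phi$, take a finite open cover of
multiplicity at most $d+1$ and mesh less than $\eta$. Choose a point
$x_l$ in each member, and a subordinate partition of unity
$\lambda=(\lambda_l)$. Then $\lambda$ maps $\Omega$ into the
$d$-skeleton $K$ of a standard simplex and distinguishes points at
distance at least $\eta$.

Put $\psi(t)=\sum_lt_l\phi(x_l)$. For a fine cover, $\psi\circ\lambda$ is
as close to $\phi$ as we wish. By (a), there are polynomial maps $\psi'$
that satisfy~\eqref{eq:R} on $K$ and are arbitrarily close to $\psi$
there. Each $\psi'\circ\lambda$ belongs to $\mathcal U_\eta$. Hence
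$\mathcal U_\eta$ is dense, and Baire's theorem applies to the
intersection over $\eta=1,1/2,1/3,\ldots$.
\end{proof}

Only the dimension of $\Omega$ enters the bound. Data on a surface in a
space of large dimension need at most $k+4$ features.

\subsection{An obstruction from separated pairs}

A lower bound for $M_k$ requires samples that have no strict bisector at
all. Choose linear coordinates
$(\alpha,\beta)\in\R^r\times\R^{M+1-r}$ on $\R^{M+1}$, and write
$\alpha(x),\beta(x)$ for the coordinates of $\widehat x$. With
$e_1,\ldots,e_r$ the standard basis of $\R^r$, define disjoint open sets
\[
 U_i=\{x\in\Omega:\|\alpha(x)-e_i\|_1<1\}.
\]
Take distinct points $x_i,y_i\in U_i$ for each $i$. The matrix with
columns $(\alpha(x_i)+\alpha(y_i))/2$ differs from the identity by less
than $1$ in the $\ell_1$ operator norm, so it is invertible. There is
therefore a unique matrix $T$ with
$T(\alpha(x_i)+\alpha(y_i))=\beta(x_i)+\beta(y_i)$ for all $i$. It depends
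continuously on the unordered pairs. Put
\begin{equation}\label{eq:defect}
 F_i=\beta(x_i)-\beta(y_i)-T\bigl(\alpha(x_i)-\alpha(y_i)\bigr).
\end{equation}

\begin{lemma}[Separated pairs]\label{lem:pairs}
If $F_1=\cdots=F_r=0$, the classes $\{x_i,y_i\}$ have no strict bisector.
\end{lemma}

\begin{proof}
We have $\beta=T\alpha$ at all $2r$ points. On these points every cut
agrees with $\lambda\T\alpha$ for some $\lambda\in\R^r$, and a strict cut
has $\lambda\ne0$. If $|\lambda_i|$ is largest, then $\lambda\T\alpha$ has
the sign of $\lambda_i$ throughout $U_i$. The $i$th pair is not divided.
\end{proof}

For a space $U$, let $B(U)$ be the space of unordered pairs of distinct
points. The double cover by ordered pairs defines a real line bundle on
$B(U)$. Let $w(U)\in H^1(B(U);\F_2)$ be its Stiefel--Whitney class.
If $U$ contains a $d$-ball, antipodal pairs give a copy of
$\R P^{d-1}$ in $B(U)$ and show that $w(U)^{d-1}\ne0$.
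Van Kampen's theorem states that $w(K_d)^{2d}\ne0$, where $K_d$ is the
$d$-skeleton of the $(2d+2)$-simplex~\cite{vanKampen,Melikhov}.
By naturality the same holds for every space containing $K_d$.

\begin{theorem}[One further feature for each class]\label{thm:local}
Let $\Sigma\subset\Omega$ be nonempty and have no isolated points.
Suppose that $w(U)^c\ne0$ for every neighbourhood $U\subset\Omega$ of
every point of $\Sigma$. Then $M_k(\Omega)\ge k+c$.

In particular, $M_k(\R^d)\ge k+d-1$. For every $d\ge1$ there is a compact
metric space $\Omega_d$ of dimension $d$ such that
\[
 M_k(\Omega_d)=\Mc_k(\Omega_d)=k+2d\qquad\text{for all }k.
\]
\end{theorem}

\begin{proof}
Let $M=k+c-1$ and $r=\min\{k,\rank\Sigma\}$. Choose
$p_1,\ldots,p_r\in\Sigma$ with independent vectors $\widehat p_i$, and
coordinates in which $\widehat p_i=(e_i,0)$. Then $U_i$ is a
neighbourhood of $p_i$.

If $r<k$, then $\beta$ vanishes on $\Sigma$. Taking two points of
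$\Sigma$ in each $U_i$ gives $T=0$ and $F_i=0$.

If $r=k$, then $F_i$ takes values in $\R^c$. It changes sign when $x_i$
and $y_i$ are exchanged, and is unchanged by an exchange in any other
pair. Thus $(F_1,\ldots,F_k)$ is a section of $\bigoplus_iL_i^{\oplus c}$
over $\prod_iB(U_i)$, where $L_i$ is the line bundle of the $i$th factor.
The top Stiefel--Whitney class of this bundle is $\prod_iw(U_i)^c$,
which is nonzero by the K\"unneth formula. The section therefore has a
zero. In both cases Lemma~\ref{lem:pairs} shows that $\phi$ is not
$k$-universal.

For $\R^d$ take $\Sigma=\R^d$ and $c=d-1$. To construct $\Omega_d$, take
a segment $\Sigma\subset\R^{2d+2}$ and a dense sequence $(q_\nu)$ in it.
For each $\nu$ add a small similar copy of $K_d$ within distance $1/\nu$
of $q_\nu$. The union is compact, and it has dimension $d$ by the
countable sum theorem~\cite{HW}. Every neighbourhood of a point of
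$\Sigma$ contains a copy of $K_d$, so we may take $c=2d$.
Theorem~\ref{thm:generic} gives the matching upper bound.
\end{proof}

The same lemma shows that part (a) of Theorem~\ref{thm:generic} is sharp
already for $\Omega=\R^d$.

\begin{proposition}[The threshold for random polynomial features]
\label{prop:random}
If $d\ge1$, $M<k+2d$ and $s$ is sufficiently large, there is a nonempty
open set of polynomial maps $\R^d\to\R^M$ of degree at most $s$ that are
not $k$-universal.
\end{proposition}

\begin{proof}
Deleting features is an open map and preserves failure, so let
$M=k+2d-1$. Take coordinates $(\alpha,\beta)\in\R^k\times\R^{2d}$ in which
the first entry of a vector is $\sum_l\alpha_l$. On $2k$ disjoint closed
unit balls with centres $q_i,q_i'$, define a feature map by
\[
 (\alpha,\beta)(q_i+u)=(e_i,(u,0)),\qquad
 (\alpha,\beta)(q_i'+v)=(e_i,(0,-v)).
\]
For $x_i=q_i+u_i$ and $y_i=q_i'+v_i$, formula~\eqref{eq:defect} gives
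$F_i=(u_i,v_i)$. Thus $F$ is the identity on a product of unit balls.
For every feature map sufficiently close to this one on the balls,
$\mathrm{id}-F$ maps that product into itself. Brouwer's theorem gives a
zero of $F$, and Lemma~\ref{lem:pairs} applies. By the Weierstrass
theorem this open set of maps contains polynomial maps.
\end{proof}

\subsection{Fewer features on Euclidean space}

Since $\R^d$ is homeomorphic to an open ball, it is enough to find
features that work near one point. The relevant count then concerns
limits of shrinking finite sets, and these have fewer parameters than
the sets themselves.

For the plane we use the theorem of Brian\c con and
Iarrobino~\cite{Briancon,Iarrobino}: the ideals of codimension $n$ in
$\C[x,y]/(x,y)^n$ form a subvariety of dimension $n-1$ in the
Grassmannian of that algebra.

\begin{theorem}[Universal features on $\R^d$]\label{thm:euclidean}
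For all $k,d\ge1$,
\[
 \Mc_k(\R^d)\le k+2d-1-\lfloor d/k\rfloor.
\]
If $\min\{k,d\}\le2$, then $M_k(\R^d)=\Mc_k(\R^d)=k+d-1$.
In particular, both numbers equal $k+1$ for the plane.
\end{theorem}

\begin{proof}
Let $P_s$ be the space of real polynomials of degree at most $s$ on
$\R^d$, and let $V$ be $P_{2k}$ modulo the constants. For a set $Z$ of
$n=2j\le2k$ points, let $E(Z)\subset V^*$ be the span of the functionals
$f\mapsto f(z)-f(z')$, where $z,z'\in Z$. It has dimension $n-1$.
A tuple $\psi\in V^M$ defines a linear map $V^*\to\R^M$. The set $Z$ has
rank at least $j+1$ for the features $\psi$ exactly when this map has
rank at least $j$ on $E(Z)$.

Let $G_n$ be the set of limits, in the Grassmannian of $V^*$, of sequences
$E(Z_\nu)$ in which all points of $Z_\nu$ tend to the origin. It is
semialgebraic. Suppose that
\begin{equation}\label{eq:limit-count}
 \dim G_{2j}<j(M-j+1),\qquad1\le j\le k.
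\end{equation}
By~\eqref{eq:codimension}, almost every $\psi$ then has rank at least $j$
on every member of $G_{2j}$, for all $j\le k$. Such a $\psi$
satisfies~\eqref{eq:R} on some ball $\|x\|<\eta$. Otherwise there would be
violating sets of one size tending to the origin, and a convergent
subsequence of their spaces $E(Z_\nu)$ would have a limit on which $\psi$
has rank less than $j$. The map
\begin{equation}\label{eq:shrink}
 \phi(x)=\psi\left(\frac{\eta x}{\sqrt{1+\|x\|^2}}\right)
\end{equation}
consequently satisfies~\eqref{eq:R} on all of $\R^d$.

We now bound $\dim G_n$. Translations act continuously on $V$, so in the
definition of $G_n$ we may assume that each $Z_\nu$ contains the origin.
The graph $\Gamma$ of the map
$(z_2,\ldots,z_n)\mapsto E(\{0,z_2,\ldots,z_n\})$, defined for distinct
nonzero $z_l$, has dimension $d(n-1)$. Since
$\{0\}\times G_n\subset\overline\Gamma\setminus\Gamma$, we obtain
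$\dim G_n<d(n-1)$. For $M=k+2d-1-\lfloor d/k\rfloor$ and $j\le k$,
\[
 j(M-j+1)\ge j(2d-d/k)\ge d(2j-1).
\]
This gives~\eqref{eq:limit-count} and the first assertion.

Let $d=2$, and suppose that $E(Z_\nu)\to E\in G_n$. Pass to a subsequence
along which, for $s=2k$ and $s=2k+1$, the space of polynomials in $P_s$
vanishing on $Z_\nu$ converges to a subspace $I_s$ of codimension $n$.
Every monomial with degree between $n$ and $s$ belongs to $I_s$: it is a
limit of products of factors $x-x(z)$ and $y-y(z)$ in which each
$z\in Z_\nu$ occurs. Thus $I_s$ is the inverse image of a subspace of
codimension $n$ in $A=\R[x,y]/(x,y)^n$. Since $I_{2k}\subset I_{2k+1}$,
the two subspaces of $A$ coincide. Since $xI_{2k}$ and $yI_{2k}$ lie in
$I_{2k+1}$, this common subspace is an ideal. In particular
$1\notin I_{2k}$.

The functionals in $E$ vanish on $I_{2k}$ and on the constants. By
comparison of dimensions, $E$ consists of all such functionals. Hence
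$G_n$ lies in a semialgebraic image of the set of ideals of codimension
$n$ in $A$. These ideals are real points of a complex variety of
dimension $n-1$, so $\dim G_n\le n-1$. For $M=k+1$ we have
$j(M-j+1)\ge2j>2j-1$, and~\eqref{eq:limit-count} holds.

For $d=1$, the map $(t,t^2,\ldots,t^k)$ satisfies~\eqref{eq:R} by the
Vandermonde determinant. For $k=1$ use the identity. For $k=2$ use
$(x,\|x\|^2)$, whose image has no three collinear points.
In every case Theorem~\ref{thm:local} gives the matching lower bound.
\end{proof}

On a prescribed bounded set, a linear change of scale can
replace~\eqref{eq:shrink}. Thus there are $k+1$ polynomials of degree at
most $2k$ that are universal on the unit square. The space of all
polynomials of a given degree is far less economical. Because of $k$
consecutive pairs on a line, it must have degree at least $k$, and so at
least $k(k+3)/2$ features.

\subsection{Obstructions from polygons}\label{sec:polygons}

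The exact values in Theorem~\ref{thm:euclidean} might suggest that
$k+d-1$ features always suffice on $\R^d$. This is false already for
three classes.

Let $p=2q+1$ be an odd prime. Let $Q$ be the space of ordered $p$-tuples of
distinct points of $\R^d$, modulo cyclic shifts. A generating character
of the cyclic group defines a complex line bundle $\Lambda$ on $Q$.
Let $u\in H^2(Q;\F_p)$ be its first Chern class modulo $p$. For $d\ge2$,
the computation of the Fadell--Husseini index in
\cite[Theorem~6.1]{BLZ}, which goes back to F.~Cohen, gives
\begin{equation}\label{eq:index}
 u^s\ne0\quad\Longleftrightarrow\quad2s\le(d-1)(p-1).
\end{equation}

\begin{theorem}[An unavoidable polygon]\label{thm:polygon}
If $j\le k$ is odd and $p>2j$ is prime, then
$M_k(\R^d)>(d-1)(p-1)/(p-j)$. In particular, for all $k,d\ge1$,
\[
 M_k(\R^d)>\Bigl(2-\frac8{k+5}\Bigr)(d-1).
\]
\end{theorem}

\begin{proof}
We may assume $d\ge2$. Suppose that $M(p-j)\le(d-1)(p-1)$, and write
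$j=2h+1$. With $\omega=e^{2\pi\mathrm i/p}$, consider the Fourier
coefficients
\[
 \Phi_l(x_0,\ldots,x_{p-1})=\sum_{s=0}^{p-1}\omega^{-ls}\phi(x_s)\in\C^M,
 \qquad h<l\le q.
\]
For a suitable choice of the generating character, they form a section of
$\bigoplus_l(\Lambda^{\otimes l})^{\oplus M}$. The top Chern class of this
bundle modulo $p$ is $\prod_l(lu)^M$. It has degree $M(p-j)$ and is nonzero
by~\eqref{eq:index}. Hence the section has a zero.

At this zero, Fourier inversion shows that every cut satisfies
$g(x_s)=\tau(2\pi s/p)$ for a real trigonometric polynomial $\tau$ of
degree at most $h$. A strict bisector of the $j$ classes
$\{x_0,x_1\},\ldots,\{x_{2j-2},x_{2j-1}\}$ would give a nonzero $\tau$ with
$2h+1$ zeros in one period, which is impossible.

For the last assertion, Bertrand's postulate gives a prime $p$ with
$k+2\le p\le2k+1$. Let $j$ be whichever of $(p-1)/2$ and $(p-3)/2$ is odd.
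Then $(p-1)/(p-j)\ge2-8/(p+3)\ge2-8/(k+5)$.
\end{proof}

This completes the proof of~\eqref{eq:summary-strict}. For $d\ge2k^2$,
both $M_k(\R^d)$ and $\Mc_k(\R^d)$ lie between $2d-8d/k-2$ and
$2d-d/(2k)$.

We have so far obtained the terms $k$ and $2d$ in separate Euclidean
lower bounds. For centred cuts they can be added, by using two polygons
and letting the affine subspace that contains them vary. The calculation
needs an elementary fact about polynomials.

\begin{lemma}[Gaps between coefficients]\label{lem:gaps}
Let a nonzero $H\in\F_p[x]$ have $\rho$ distinct roots in the algebraic
closure, all of multiplicity less than $p$. Then consecutive exponents
occurring in $H$ differ by at most $\rho$.
\end{lemma}

\begin{proof}
Let $R=\prod_\zeta(x-\zeta)$, with the product over the distinct roots.
Then $S=RH'/H$ is a polynomial of degree less than $\rho$. Suppose that
$H=A+B$, where $A$ and $B$ are nonzero, $\deg A=i$, and $x^{i+\rho+1}$
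divides $B$. The polynomial $RA'-SA$ has degree less than $i+\rho$, while
$RB'-SB$ is divisible by $x^{i+\rho}$. Their sum is zero, so both vanish.
Hence $A'/A=H'/H$. Comparing residues, every root of $H$ has congruent
multiplicities modulo $p$ in $A$ and in $H$. Its multiplicity in $A$ is
therefore at least that in $H$. This contradicts $\deg A<\deg H$.
\end{proof}

\begin{theorem}[Near-optimality for centred cuts]\label{thm:two-polygons}
If $p\le k+1$ is an odd prime, then
\[
 \Mc_k(\R^d)\ge p+2d-1-6\left\lceil\frac{2d}{p-1}\right\rceil.
\]
\end{theorem}

\begin{proof}
Put $q=(p-1)/2$, $\mu=\lceil d/q\rceil$ and $n=d-3\mu$. The claimed bound
is $2q+2n$. If $n\le0$, it follows from Theorem~\ref{thm:local}.
If $\mu\ge p-1$, it is at most $2d-5\mu\le2d-2-4\mu$, and it follows from
Theorem~\ref{thm:polygon} because $8d/(k+5)\le4\mu$. Assume therefore that
$n\ge1$ and $\mu\le p-2$. Let $M=2q+2n-1$. We shall find $2p$ points of
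rank at most $2q=p-1$. This violates~\eqref{eq:R} with $j=p-1$, and
Theorem~\ref{thm:criterion} then gives the bound.

Take two disjoint open balls in $\R^d$, and let $Q_1,Q_2$ be the
corresponding copies of $Q$, with classes $u_1,u_2$. On
$(\C P^M)^n\times Q_1\times Q_2$ represent the projective factors by unit
vectors $z_1,\ldots,z_n\in\C^{M+1}$, and consider the equations
\begin{equation}\label{eq:annihilators}
 z_a\T z_b=0\quad(a\le b),\qquad
 \overline z_a\T z_b=0\quad(a<b),\qquad
 z_a\T\widehat x=0,
\end{equation}
where the last equation is imposed for every $a$ and for all $2p$ points
$x$ of the two configurations. At a solution, the $2n$ vectors
$z_a,\overline z_a$ are orthonormal for the Hermitian product, and they
annihilate the real vectors $\widehat x$. The $2p$ points then have rank
at most $M+1-2n=2q$. It remains to show that a solution exists.

Let $L_a$ be the hyperplane bundle on the $a$th factor, with first Chern
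class $y_a$. The left sides of~\eqref{eq:annihilators} are sections of
$L_a\otimes L_b$, of $\overline L_a\otimes L_b$, and of
$L_a\otimes\bigoplus_{l=0}^{p-1}\Lambda_i^{\otimes l}$ for $i=1,2$.
Modulo $p$ we have $\prod_l(y+lu)=y(y^{p-1}-u^{p-1})$. Put
\[
 Y_a=y_a^2,\qquad t_i=u_i^{p-1},\qquad f(Y)=(Y^q-t_1)(Y^q-t_2).
\]
The top Chern class of the sum of these bundles, modulo $p$, is
\begin{equation}\label{eq:chern}
 2^n\prod_ay_a^3\prod_{a<b}(Y_b-Y_a)\prod_af(Y_a)
 =2^n\Bigl(\prod_ay_a^3\Bigr)
 \det\bigl(Y_a^sf(Y_a)\bigr)_{1\le a\le n,\ 0\le s<n}.
\end{equation}
By the K\"unneth formula and~\eqref{eq:index}, this class is nonzero
provided that, as a polynomial over $\F_p$, it contains a monomial of
degree at most $M$ in every $y_a$ and at most $(d-1)/2$ in each $t_i$.

For $0\le s<n$ set $\nu(s)=s$ if $s\equiv n-1\pmod q$, and $\nu(s)=s+q$
otherwise. Then $\nu(s)\le n-2+q$, so $3+2\nu(s)\le M$.
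The coefficient of $\prod_aY_a^{\nu(a-1)}$ in the determinant
in~\eqref{eq:chern} is $\det(c_{s,\nu(s')})_{s,s'}$, where $c_{s,l}$ is the
coefficient of $Y^l$ in $Y^sf(Y)$. The only nonzero values are
\[
 c_{s,s}=t_1t_2,\qquad c_{s,s+q}=-(t_1+t_2),\qquad c_{s,s+2q}=1.
\]
The matrix therefore splits into blocks according to residues modulo $q$.
The block of the residue $n-1$ has size $m=\lceil n/q\rceil\le\mu$.
It is triangular, with determinant $(t_1t_2)^m$. Each of the other $q-1$
blocks has size $l\in\{m-1,m\}$ and is tridiagonal. By the three-term
recurrence its determinant is $(-1)^lh_l(t_1,t_2)$, where
$h_l=\sum_{i=0}^lt_1^{l-i}t_2^i$. Up to sign, the coefficient is thus
\begin{equation}\label{eq:coefficient}
 (t_1t_2)^m\prod h_l(t_1,t_2),
\end{equation}
with the product over those $q-1$ blocks.

The polynomial $H(x)=\prod h_l(1,x)$ has degree $n-m$ and constant term
$1$. Each factor $(x^{l+1}-1)/(x-1)$ has simple roots, since $l+1<p$.
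So $H$ has at most $2m-1$ distinct roots, each of multiplicity at most
$q-1$. By Lemma~\ref{lem:gaps}, some exponent within $m-1/2$ of $(n-m)/2$
occurs in $H$. The corresponding monomial of~\eqref{eq:coefficient} has
degree at most
\[
 m+\frac{n-m}2+m-\frac12=\frac{n+3m-1}2\le\frac{d-1}2
\]
in each $t_i$. Hence the class~\eqref{eq:chern} is nonzero,
and~\eqref{eq:annihilators} has a solution.
\end{proof}

Taking $p=k$ and using Theorem~\ref{thm:euclidean}
gives~\eqref{eq:summary}. For a prime $k>2d$ it implies
\[
 k+2d-7\le\Mc_k(\R^d)\le k+2d-1.
\]
For general $k$, take the largest prime $p\le k+1$. The prime number
theorem gives $p/k\to1$, so $\Mc_k(\R^d)/(k+2d)\to1$ uniformly in $d$.

\section{Examples and future work}\label{sec:examples}

\subsection{Circular cuts}

Consider three planar classes and the features $(x,y,x^2+y^2)$.
The hypothesis of Theorem~\ref{thm:hall} always holds for $j=1$ and
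$j=2$. For $j=3$ it fails exactly when a circle or a line contains two
points from each class. Every other sample has a strict circular or
linear bisector, however many of its points are concyclic. Thus every
failure of circular cuts involves the coincidence seen in the two
six-point examples of~\cite[Section~2.2]{Musin}.

Theorem~\ref{thm:local} shows that no other choice of three continuous
features is universal for three planar classes, and
Theorem~\ref{thm:euclidean} shows that four features are enough.
In higher dimensions the circular example persists. Take $j=3$ and $p=7$
in the proof of Theorem~\ref{thm:polygon}. Every continuous map
$\R^d\to\R^M$ with $M\le3(d-1)/2$ sends some seven points to an affine
image of a regular heptagon, and three consecutive pairs among them
cannot be strictly bisected. In particular $M_3(\R^7)\ge10$, which
exceeds $k+d-1=9$.

\subsection{Strict cuts that cannot be centred}

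The two notions of universality are different. Let $\Omega$ consist of the
vertices $v_0,\ldots,v_4$ of a regular pentagon and its centre, with the
two coordinates as features. Samples with at most two classes are covered
by Theorem~\ref{thm:hall}. A sample with three classes consists of three
pairs, and we may assume that the centre is paired with $v_0$.

A line can separate any three consecutive vertices from the other three
points. If $v_1$ is paired with $v_4$, use the vertices $v_0,v_1,v_2$.
Otherwise use $v_4,v_0,v_1$. In both cases all three pairs are divided,
so $M_3(\Omega)\le2$. The rank condition requires the six points to
have rank at least four, so $\Mc_3(\Omega)\ge3$.

\subsection{Questions for further work}

\paragraph{Strict cuts in Euclidean space.}
Is $M_k(\R^d)=\Mc_k(\R^d)$? Equality holds when $k\le2$ or $d\le2$, and
the ratio tends to one when $k/d\to\infty$, or when $k\to\infty$ and
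$k/d\to0$. The gap is widest when $k$ is close to $d$, where the bounds
in~\eqref{eq:summary-strict} are about $2d$ and $3d$. The pentagon shows
that the points supplied by Theorem~\ref{thm:two-polygons} would need
further control of their position to exclude all strict cuts.

\paragraph{Explicit features and margins.}
The proof of Theorem~\ref{thm:euclidean} gives no estimate for the radius
$\eta$ in~\eqref{eq:shrink}. An explicit family of $k+1$ universal planar
features would be useful. For use in a classifier, one would also like a
lower bound for the margin of the cut in terms of the size of the sample
and the least distance between its points.

\end{document}
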